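# Counters Are Universal for Approximate Symmetric Statistics of Packet Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A counter algorithm stores a few category names, compares names only for equality, and spends constant time per packet. Demaine, López-Ortiz and Munro proposed three traffic models for such algorithms, and suggested that the restriction to counters loses essentially nothing. We prove an approximate form of this statement in all three models, for every problem that depends only on the multiset of frequencies.

Suppose that some algorithm solves the problem with $\ell$ passes and $s$ bits, on streams of $O(n)$ packets over a sufficiently large polynomial name space. Then one pass with $\ell s\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ counters yields an answer that is correct for a $(1+\varepsilon)$-perturbation of the frequency profile. The pass does not depend on the problem. Only the final computation does, and we do not bound its resources.

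For deterministic algorithms, the pass is the classical Misra–Gries algorithm. For randomized algorithms, in worst-case or uniformly random order, it is a new sampling algorithm, and the perturbation is of a stricter kind. This algorithm is also nearly optimal at naming frequent categories. Exact simulation by counters is impossible.

## 1 Introduction

**Problem.** Demaine, López-Ortiz and Munro [12] study a router that monitors $m$ packet categories at a time and treats their names as opaque. Among $n$ packets, it finds the categories of frequency above $n/(m+1)$ against an omniscient adversary, and above roughly $\sqrt{n/m}$ in random order. They leave the oblivious adversary open. They also express the belief that their model covers essentially every possible algorithm.

Later work makes this belief look doubtful. The general-purpose methods for stream statistics hash the names, add unrelated categories into one register, and subsample the name space [4, 11, 16]. A counter algorithm can do none of these things. We ask whether such operations, or extra passes, reveal anything about the frequencies that counters cannot.

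**Application.** A monitor is usually built before anyone knows which statistics will be wanted. The operator may later ask for the number of flows, a moment, the load of the top $k$ flows, or the names of some large ones. One would like a single monitor that is nearly as good for each question as an algorithm designed for that question alone.

**Our results.** Let $f_1\ge f_2\ge\cdots$ be the frequencies. Call the number of passes times the number of bits the *cost* of an algorithm. The competing algorithm must accept polynomially many names, and must be correct on all profiles near $f$. Section 2 gives the definitions. With $m=S\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ counters, one pass, and $O(1)$ operations per packet, we obtain the following.

1. Against an omniscient adversary [Section 3], the Misra–Gries algorithm simulates every deterministic algorithm of cost $S$, up to a perturbation of $f$ *in volume*.

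2. Against an oblivious adversary ($\alpha=2$), and in random order ($\alpha=1$) [Sections 4 and 5]:

   (a) A counter algorithm approximates the rank–frequency curve at every rank $i$ for which, up to factors polynomial in $\varepsilon^{-1}\log n$,
   $$m\,i\,f_i^2\ \ge\ \sum_j\min(f_j,f_i)^\alpha .$$

   (b) Its output suffices to simulate every randomized algorithm of cost $S$, up to a perturbation of $f$ *in rank*.

   (c) If an algorithm of cost $S$ can store a list containing $k$ categories of frequency at least $t$, then ours names $k$ categories of frequency at least $t/(1+\varepsilon)$.

3. Consequently, for approximating any symmetric norm within a factor 2, random order lowers the worst-case cost by at most a polylogarithmic factor [Section 5.5].

With $\alpha=1$ and $i=1$, the condition in 2(a) gives the threshold $\sqrt{n/m}$ of [12]. Result 2(b) answers the closing question of that paper: in this approximate sense, the exponent $\alpha$ is the entire difference between oblivious and stochastic traffic. Our polylogarithmic factors are large, and we have not tried to reduce them.

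**Related work.** The closest result is that of Błasiok et al. [4]. They show that the level-set sketch of Indyk and Woodruff [16] is nearly optimal for every symmetric norm on worst-case streams with deletions. For $\alpha=2$, condition 2(a) is essentially their notion of an important level. Braverman and Ostrovsky [8] classify monotone sums $\sum_i\phi(f_i)$. Li, Nguyen and Woodruff [20] reduce algorithms for long streams with deletions to linear sketches. These results do not cover arbitrary symmetric problems on insertion-only streams, random order, or opaque names.

Hashing finds $\ell_2$ heavy hitters [7, 11]. Sampling alone can count distinct elements [10] and find heavy hitters [13, 17]. Our algorithm counts from sampled positions as in [1, 13]. It compares only counters at a similar stage, as Jayaram, Woodruff and Zhou [17] compare counters of similar age. A related second-moment accounting appears in [24]. To estimate moments, [17] subsamples the name space, which we must avoid.

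Random-order lower bounds for moments come from the needle problem [2, 5, 21]. We use the random intervals of Lovett and Zhang [21] and a pairing argument modeled on Jayram's [18]. We need a bound linear in the distinguishing advantage, as Braverman and Moitra [6] obtained for two-party disjointness. Deterministic lower bounds are known for particular statistics [9, 19]. Our general one uses the density-restoring partition of Göös, Pitassi and Watson [14], and Marton's coupling [22].

## 2 Model

The stream has unknown length $\nu\le n$, where $n$ is known. Throughout, $0<\varepsilon\le1/4$ and
$$\theta=\varepsilon/100,\qquad \lambda=\lceil C\theta^{-1}\lg n\rceil ,$$
where $C$ is a sufficiently large absolute constant. By increasing $n$ we assume $n\ge\lambda$. *With high probability* means with probability $1-O(n^{-2})$.

The *grid* $\Gamma$ consists of the numbers $\lceil(1+\theta)^j\rceil\le n$ for $j\ge0$. It has at most $\lambda$ members. Rounding an integer in $[1,n]$ down to $\Gamma$ loses at most a factor $1+\theta$.

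### 2.1 Computation and Storage

#### 2.1.1 Model for Algorithms

An algorithm with $m$ *counters* stores at most $m$ names, together with $O(m)$ integers and pointers. As in [12], it can look up a name among the stored ones in constant time, and it has no other access to names. It makes one pass and performs $O(1)$ operations per packet. The computation after the stream ends is unrestricted.

#### 2.1.2 Model for Lower Bounds

A *general algorithm* makes $\ell$ passes over the same sequence and keeps $s$ bits between packets. Its *cost* is $\ell s$. Its transitions may depend arbitrarily on the current name, the position, the pass, the stream length, and a free random string. Its output depends on its final state and the random string. It must accept at least $n^{21}$ different names, so names of $O(\log n)$ bits suffice.

### 2.2 Network Traffic

An *omniscient* adversary knows all coin tosses, so in this model we consider deterministic algorithms. An *oblivious* adversary fixes the stream in advance. In the *stochastic* model, the multiset of packets is fixed and their order is uniformly random. Success probabilities in this last model include the order.

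### 2.3 Guarantees

The *profile* of a stream is its sorted frequency sequence $f_1\ge f_2\ge\cdots$, padded with zeros. We also write $f_x$ for the frequency of category $x$. A *problem* assigns to each profile a set of acceptable answers. For real $t>0$, put
$$N_f(t)=|\{i:f_i\ge t\}|,\qquad V_f(t)=\sum_{i:f_i\ge t}f_i .$$
Profiles $f$ and $g$ are *close in rank* if, for all $t>0$,
$$N_f((1+\varepsilon)t)\le(1+\varepsilon)N_g(t)\quad\text{and}\quad N_g((1+\varepsilon)t)\le(1+\varepsilon)N_f(t).$$
Thus their rank–frequency curves nearly coincide on a log–log plot. They are *close in volume* if the same inequalities hold with $V$ in place of $N$. This is more permissive: for instance, it allows adding $\varepsilon\nu$ singletons.

Standard statistics barely notice these perturbations. Closeness in rank changes each moment $\sum_i f_i^p$, $p\ge0$, by at most a factor $(1+\varepsilon)^{p+1}$. Either kind changes every symmetric norm by at most $(1+\varepsilon)^2$. Indeed, for $a>0$,
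$$\sum_i(f_i-a)_+=\int_a^\infty N_f(t)\,dt=\int_a^\infty a\,t^{-2}V_f(t)\,dt .$$
Hence $g$ weakly majorizes $f/(1+\varepsilon)^2$, and symmetric norms respect weak majorization [3, Chapter IV].

Some perturbation is necessary.

**Proposition 1** *A randomized general algorithm of constant cost decides whether all frequencies are even. A counter algorithm needs $\Omega(n/\log n)$ counters to do so with probability $2/3$, even in the stochastic model.*

**Proof.** The general algorithm keeps the exclusive-or of two-bit random hashes of the names.

For the lower bound, let $n$ be even and present $n/2$ categories twice each, in random order. Call a category *seen* if it is stored when its second packet arrives. When $k$ packets remain, the next one matches a stored name with probability at most $m/k$. So a random category is seen with probability at most $2m(1+\ln n)/n$.

Give the second packet of that category a fresh name. Up to renaming, the result is a randomly ordered stream with two singletons. Unless the category was seen, every equality test has the same outcome as before. □

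## 3 Universality without Randomization

### 3.1 The Classic Algorithm

The following algorithm is due to Misra and Gries [23]. It is implemented in constant time per packet in [12].

**Algorithm FREQUENT**

1. Start with $m$ free counters.
2. For each packet:

   (a) If its category has a counter, add one to it.

   (b) Otherwise, if a counter is free, assign it to the category with value one.

   (c) Otherwise, subtract one from every counter and free those that reach zero.

Each execution of (c) discards $m+1$ packets of distinct categories. So the final count $\hat f_x$, taken as zero if $x$ has no counter, satisfies
$$f_x-\nu/(m+1)\le\hat f_x\le f_x .$$
We also record $\nu$. We will show that no deterministic algorithm learns much more.

### 3.2 One Stream for All Light Profiles

The next lemma provides a single stream that a given algorithm confuses with an approximation of every profile whose frequencies are small.

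**Lemma 1** *Let $b=S\lambda^5$ and $rb\le2n$. Let $A$ be a deterministic general algorithm of cost at most $S$ on streams of length $rb$ over $D=n^{20}$ names. There is a stream $z$ with the following property.*

*Take any list of pairs $(h,t)$ of positive integers, with every $h\le(1-\theta)b$ and with the $t$'s summing to at most $r$. Then some stream has the same output as $z$ and consists of one part for each pair, together with a remainder. No two of these share a category, and the remainder has no repeated category. In the part for $(h,t)$:*

*(a) no category occurs more than $t$ times;*

*(b) at most $(1+\theta)ht$ packets belong to repeated categories;*

*(c) at least $(1-\theta)h$ categories occur at least $(1-\theta)t$ times.*

**Proof.** Cut the stream into $r$ blocks of $b$ cells. Fix a block and the $2\ell$ states at its two ends in all passes. The strings of $b$ distinct names consistent with these states form a *family*. Each block has at most $2^{2S}$ families. A run of $A$ selects one family per block, and replacing the blocks by any members of these families preserves the output.

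Put $\eta=\theta/10$ and $d=2S+5\lg n\le S\lambda$. Following [14], we partition each family into *pieces*. While strings remain, take a maximal set $J$ of cells, possibly empty, on which at least a fraction $D^{-(1-\eta)|J|}$ of the remaining strings share one assignment. Remove the strings with this assignment as a piece. Its cells in $J$ are *fixed*, and the others are *free*. By maximality, a uniform member of the piece satisfies
$$\Pr\{k\text{ given free cells take given values}\}\le D^{-(1-\eta)k}.\tag{1}$$

Call the piece *early* if at least $2^{-d}D^b$ strings remained when it was removed. An early piece has at least $2^{-d}D^{b-|J|}D^{\eta|J|}$ members. Hence $|J|\le d/(\eta\lg D)\le\theta b$, and the entropy of its free cells is within $d$ bits of the maximum.

The streams whose blocks have no internal repetition are now partitioned into products $P_1\times\dots\times P_r$ of pieces. The output is constant on each product. A uniformly random stream has a block in a piece that is not early with probability at most $r2^{2S-d}\le2n^{-4}$. It has a repetition with probability at most $4n^2/D$. By Markov's inequality, some product has only early pieces, and at most a fraction $n^{-10}$ of its streams have a repetition. Fix this product and let $z$ be any member. The values of all its fixed cells are distinct.

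*Building one part.* Give the pair $(h,t)$ its own $t$ blocks. The free cells of a block $a$ contain at least $b/(4h)$ disjoint sets of size $h$. By subadditivity of entropy, one of them, $K_a$, has entropy within $4hd/b$ bits of the maximum.

Marton's inequality [22] states that a random string of length $h$, whose entropy is within $\delta$ nats of the maximum, can be coupled with a uniform string so that their expected Hamming distance is at most $\sqrt{h\delta/2}$. For $K_a$, this distance is at most $h\sqrt{2d/b}\le\theta^2h/4$.

Draw a uniform string $Y$ of $h$ names. Given $Y$, treat the $t$ blocks independently. Fill $K_a$ from the coupling with $Y$, and complete the block to a uniform member of $P_a$ consistent with these values. Each block is then uniform on its piece. We claim that the following hold together with probability at least $1/2$.

1. At most $\theta^2ht$ cells of the sets $K_a$ disagree with $Y$.
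2. The names in $Y$ are distinct and differ from all fixed values.
3. In each block $a$, at most $3\eta h$ free cells outside $K_a$ hold a name that occurs in another block of the part.

The first fails with probability at most $1/4$, and the second with probability $O(n^2/D)$.

For the third, consider one block. Except with probability $n^{-3}$, the content of $K_a$ has probability at least $n^{-3}D^{-h}$ under $P_a$. Condition on such a content and on the other blocks, and put $k=\lfloor3\eta h\rfloor+1$. There are at most $(2n)^{2k}$ ways to choose $k$ free cells outside $K_a$ and names for them from the other blocks. By (1), each choice occurs with probability at most
$$n^3D^{h-(1-\eta)(h+k)}\le n^3D^{-k/2}.$$
The total is at most $4n^{-5}$. A union bound over the blocks proves the claim.

Property (a) holds because no block has a repetition. Property (c) follows from events 1 and 2. For (b), the repeated packets lie among the $ht$ cells of the sets $K_a$, the at most $3\eta ht$ cells counted in event 3, and the fixed cells. A repeated fixed cell shares its name with a cell counted in event 1 or 3, and different fixed cells have different names. So there are at most $(1+6\eta+\theta^2)ht\le(1+\theta)ht$ repeated packets.

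*Combining the parts.* Build the parts independently, each conditioned on events 1–3. Fill the remaining blocks independently and uniformly from their pieces. Conditioning at most doubles any probability for a block. So two blocks that are not in the same part share a name with probability at most $4n^{-10}$. With positive probability, no two such blocks do. □

### 3.3 Simulation

**Theorem 1** *For every deterministic general algorithm $A$ of cost at most $S$, there is a decoding rule with the following property. Suppose that $A$ solves a problem on every stream whose profile is close in volume to $f$. Run FREQUENT with $m=S\lambda^8$ counters on any stream with profile $f$. From the counts and $\nu$, the rule produces an answer acceptable for some profile close in volume to $f$.*

**Proof.** If $\nu\le m$, the counts are exact and we run $A$ on a stream with profile $f$.

Otherwise, call $x$ *heavy* if $\hat f_x\ge\nu/(\theta m)$, and *light* if not. Heavy categories have $f_x\le(1+\theta)\hat f_x$, and light ones have $f_x\le\lambda\nu/m$. The light categories have at most $w=\nu-\sum_{x\text{ heavy}}\hat f_x$ packets in total.

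Put $r=\lfloor(w+4\theta\nu)/b\rfloor$. The rule forms a prefix with $\hat f_x$ packets for each heavy $x$, using names outside the $D$ names of Lemma 1. It applies the lemma to $A$ with this prefix built in, and returns the output on the prefix followed by $z$.

To analyze the rule, round the light frequencies down to $\Gamma$. Split the categories of each rounded frequency $t$ into batches of size $\lfloor(1-\theta)b\rfloor$ and at most one smaller batch. A batch of size $h$ gives the pair $(h,t)$. These pairs satisfy
$$b\sum t\le(1+3\theta)w+b\,|\Gamma|\,\lambda\nu/m\le w+4\theta\nu .$$
So Lemma 1 gives a stream with the same output. Let $f'$ be its profile, including the prefix. It remains to show that $f'$ is close in volume to $f$.

For $v>1$, properties (a) and (b) give $V_{f'}(v)\le(1+\theta)V_f(v)$. For $v\le1$, comparing lengths gives $V_{f'}(v)\le(1+4\theta)V_f(v)$.

Conversely, a batch $(h,t)$ has at most $(1+\theta)ht$ packets in the real stream, at frequencies at most $(1+\theta)t$. By (c), its part has at least $(1-\theta)^2ht$ packets at frequencies at least $(1-\theta)t$. A heavy category shrinks by at most a factor $1+\theta$. Hence $V_f((1+\varepsilon)v)\le(1+\varepsilon)V_{f'}(v)$. □

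## 4 Probabilistic Profile Estimation

From now on, $\alpha=2$ in the oblivious model and $\alpha=1$ in the stochastic model.

### 4.1 Overview

For a nonempty profile $f$ and $t\ge1$, define
$$W_f(t)=\max_j\ j\min(f_j,t)^\alpha,\qquad \pi_f(t)=t^2/W_f(t).$$
Both functions are nondecreasing, and $W_f(t)/t^\alpha$ is nonincreasing. Also,
$$N_f(1)\le W_f(t)\le tn,\qquad W_f(t)\le\sum_j\min(f_j,t)^\alpha\le(1+\ln n)W_f(t).\tag{2}$$

A rank $i$ is *$\mu$-visible in $f$* if $f_i>0$ and $\mu\,i\,\pi_f(f_i)\ge1$. A profile $g$ is a *$\mu$-outline* of $f$ if $g_i\le f_i$ for all $i$, and
$$N_g\big(f_i/(1+\varepsilon)\big)\ge i/(1+\varepsilon)\quad\text{for every $\mu$-visible rank } i .$$

To compute an outline we must count the categories of frequency at least $t$, although we can only sample packets. Each such category has the same number of positions from which between $(1-\theta)t$ and $t$ of its packets remain. We estimate the number of these positions. The difficulty is to discard the samples of light categories before they fill the memory. In random order we also work in short rounds, as in [12].

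### 4.2 The Sieve

We use the following standard bounds. The hypergeometric case follows from [15].

**Lemma 2 (Chernoff Bounds)** *Let $Z$ be a sum of independent indicators, or a hypergeometric variable, with mean $\zeta$. For $a>0$ and $0<\delta\le1$,*
$$\Pr\{|Z-\zeta|>\delta\max(\zeta,a)\}\le2e^{-\delta^2a/3}.$$
*Moreover, $\Pr\{Z\ge a\}\le2^{-a}$ if $a\ge6\zeta$.*

Each packet receives an independent uniform number in $[0,1]$. It is *sampled at rate $p$* if this number is below $p$. A *token* is created at a packet. Its *count* is the number of packets of that category seen from then on, including the first.

A sieve has a top count $c$, a rate $p$, and a capacity $M$. Put $b=\lceil\theta c\rceil$. Tokens with counts in $(c-b,c]$ are in the *last stage*. A token with a smaller count is in *stage $j$* if its count lies in $[2^j,2^{j+1})$.

**Algorithm SIEVE**

1. Start each round with an empty queue for every stage.
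2. For each packet:

   (a) Advance the tokens of its category. Delete any whose count exceeds $c$, and move any that change stage to the back of their new queue.

   (b) If the packet is sampled, create a token and put it at the back of its queue.

   (c) From each queue with more than $M$ tokens, drop the front token.
3. At the end of the round, the tokens in the last stage *survive*.

A position is *eligible* if the number of packets of its category, from that position to the end of the round, lies in $(c-b,c]$. A category with $a$ packets in the round has at most $b$ eligible positions. It has exactly $b$ if $a\ge c$, and none if $a\le(1-\theta)c$. Only tokens of eligible positions can survive.

**Lemma 3** *Fix a round in which category $y$ has $a_y$ packets, and let $F=\sum_y\min(a_y,c)^2$. All but at most $\theta b$ eligible positions of each category can be declared* safe, *independently of the sampling, so that the following holds. If $M\ge24pF/(\theta^2c)$, then with probability at least $1-n^22^{-M}$, every sampled safe position yields a survivor.*

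**Proof.** Consider the *ideal run*, in which every packet creates a token and step 2(c) is omitted. Call $y$ *light* if $a_y\le c-b$, and *heavy* otherwise. A heavy category has $a_y\ge c/2$, so it never has more than $\min(a_y,c)\le2\min(a_y,c)^2/c$ tokens. Thus at most $2F/c$ heavy tokens exist at any moment.

For an eligible position $i$, let $d(i)$ count the times that a light token enters the stage then occupied by token $i$. A light category $y$ sends at most $a_y$ tokens into stage $j$, none if $a_y<2^j$, and none into the last stage. Any category $x$ has at most $2^j$ tokens in stage $j$ at once. Summing over the eligible positions of $x$ therefore gives
$$\sum_i d(i)\le\sum_{y\text{ light}}\ \sum_{j:2^j\le a_y}2^ja_y\le2F .$$
Declare $i$ safe if $d(i)\le2F/(\theta b)$. At most $\theta b$ positions of $x$ are excluded.

Suppose that the real run drops a safe token $i$ at time $\tau$. Then $M$ tokens stand behind it. Each is either a heavy token present at time $\tau$ in the ideal run, or a light token counted by $d(i)$. For given $i$ and $\tau$, these form a fixed set of at most $2F/c+2F/(\theta b)\le4F/(\theta^2c)$ positions. By Lemma 2, $M$ of them are sampled with probability at most $2^{-M}$. Take a union bound over $i$ and $\tau$. □

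### 4.3 The Algorithm

The parameter $\mu$ is a positive integer. The *rates* are the powers of two in $[1/n,\lambda^{-5}]$. Every sieve has capacity $M=\mu\lambda^9$.

**Algorithm OUTLINE**

1. Count the first $\mu\lambda^{17}$ categories exactly. If no others appear, return the exact profile and the categories sorted by frequency.
2. In parallel, for each rate $p$:

   (a) For each $t\in\Gamma$, run a *long* sieve with $c=t$ and the whole stream as one round.

   (b) If $\alpha=1$, then for each $r\in\Gamma$ with $r\ge\lambda^2$, run a *short* sieve with $c=\lambda^2$ and rounds of $r$ packets.

   Each sieve totals its survivors over complete rounds, and remembers the first $\mu$ distinct categories among them.
3. At the end, assign sieves to each $t\in\Gamma$ with $t\le\nu$:

   (a) If $\alpha=2$ or $t<2\lambda^2$, take the long sieves with $c=t$, and put $B_t=\lceil\theta t\rceil$.

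   (b) Otherwise, take the short sieves with the least $r\ge(1+2\theta)\lambda^2\nu/t$, and put $B_t=\lfloor\nu/r\rfloor\lceil\theta\lambda^2\rceil$.

   Let $Z_{t,p}$ be the total of the assigned sieve with rate $p$.
4. Let $\hat N(t)$ be the maximum of $\lceil Z_{t,p}/((1+\theta)pB_t)\rceil$ over the rates with $Z_{t,p}\ge\lambda^2$. Return the profile
$$g_i=\max\{\lceil(1-7\theta)t\rceil:\hat N(t)\ge i\}.$$
Empty maxima are zero.
5. Label each remembered category with the largest $t$ whose assigned sieves remember it. Return the labeled categories in decreasing order of label.

Write $q_x=\min(1,\mu\pi_f(f_x))$.

**Theorem 2** *In the oblivious or the stochastic model, with high probability:*

*(a) $g$ is a $\mu$-outline of $f$;*

*(b) for all positive integers $v$ and $k\le\min\big(\mu,\sum_{x:f_x\ge v}q_x\big)$, the list has at least $k$ entries, and the first $k$ have frequency at least $v/(1+\varepsilon)$.*

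**Proof.** If step 1 succeeds, both claims are clear. Otherwise, (2) gives $W_f(t)>\mu\lambda^{17}$ for all $t$. We first show that, with high probability over the order, the sieves assigned to each $t$ have three properties.

1. Every category has at most $B_t$ eligible positions, and none if $f_x\le(1-7\theta)t$.
2. Every category with $f_x\ge t$ has at least $(1-\theta)B_t$ safe positions.
3. We have $t/\lambda\le B_t\le t$, and every round has $F/c\le\lambda^3W_f(t)/t+\lambda$.

For long sieves these follow from Lemma 3 and (2). When $\alpha=1$, use $\min(f_y,t)^2\le2\lambda^2\min(f_y,t)$.

For short sieves, the grid provides a value $r\le\nu$ with $(1+2\theta)c\le rt/\nu\le(1+5\theta)c$. There are between $t/(3c)$ and $t/c$ complete rounds, which gives the bounds on $B_t$. The count of $x$ in a round is hypergeometric with mean $f_xr/\nu$. By Lemma 2, in every round it is at least $c$ if $f_x\ge t$, and at most $(1-\theta)c$ if $f_x\le(1-7\theta)t$. This gives properties 1 and 2.

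The number of packets in a round from categories with $f_y<t$ is also hypergeometric, so it is at most six times its mean plus $\lambda$. Hence
$$F/c\le\sum_y\min(a_y,c)\le\frac{12c}{t}\sum_y\min(f_y,t)+\lambda ,$$
and (2) gives property 3. Fix an order with these properties.

*No overestimates.* The total $Z_{t,p}$ is at most the number of sampled eligible positions, whose mean is at most $pB_tN_f((1-7\theta)t)$. Apply Lemma 2 with $a=\lambda^2/2$. Whenever $Z_{t,p}\ge\lambda^2$, it is at most $1+\theta$ times this mean. So $\hat N(t)\le N_f((1-7\theta)t)$, and $g_i\le f_i$ for all $i$.

*The right rate.* Put $q(t)=\min(1,2\mu\pi_f(t))$. Let $p_t$ be the power of two with
$$2\lambda^2q(t)\le p_tB_t<4\lambda^2q(t).$$
We have $1/n\le q(t)/t\le\sqrt{2\mu/W_f(t)}$. Together with property 3, this gives $1/n\le p_t\le\lambda^{-5}$, so $p_t$ is one of the rates. Also $p_t\le8\mu\lambda^3t/W_f(t)$, and therefore
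$$24p_tF/(\theta^2c)\le8\mu\lambda^8+\lambda^3\le M .$$
By Lemma 3, all safe positions sampled at rate $p_t$ yield survivors. If $t$ is $f_x$ rounded down to $\Gamma$, then $q(t)\ge q_x$.

*Part (a).* Let $i$ be $\mu$-visible, and let $t$ be $f_i$ rounded down. Then $iq(t)\ge1$, so $p_tB_ti\ge2\lambda^2$. By property 2 and Lemma 2,
$$Z_{t,p_t}\ge(1-\theta)^2p_tB_t\,i\ge\lambda^2 .$$
Thus $\hat N(t)\ge i/(1+\varepsilon)$. Since $(1-7\theta)t\ge f_i/(1+\varepsilon)$, the profile $g$ is an outline.

*Part (b).* Call $x$ *caught* if, for its rounded frequency $t$, one of its safe positions is sampled at rate $p_t$. These events are independent, and $x$ is caught with probability at least $1-e^{-\lambda^2q_x}$.

With high probability, all categories with $q_x\ge1/\lambda$ are caught. Any other category is caught with probability at least $\lambda q_x/2$. Let $E$ be the sum of $q_x$ over these other categories with $f_x\ge v$. If $E\ge1$, Lemma 2 shows that at least $E$ of them are caught. So at least $\lfloor\sum_{f_x\ge v}q_x\rfloor\ge k$ categories of frequency at least $v$ are caught.

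Each is remembered, unless its sieve remembers $\mu$ others. In either case, at least $k$ categories have labels at least $v/(1+\theta)$. Property 1 bounds the frequencies of all such categories from below. □

### 4.4 Data Structures

**Theorem 3** *OUTLINE can be implemented with $O(\mu\lambda^{17})$ counters and $O(1)$ operations per packet, at an additional failure probability $O(n^{-2})$.*

**Proof.** There are at most $\lambda^2$ sieves and $\mu\lambda^{12}$ tokens. Each category with tokens has one counter, and a heap of the counter values at which its tokens next move or expire. A global heap holds the times at which rounds end. A packet that triggers none of these events, and is not sampled at the highest rate, takes constant time.

A token takes $O(\lambda^2)$ operations over its lifetime. A packet creates at most $\lambda^2$ tokens, and creates any with probability at most $\lambda^{-5}$. Apart from work on tokens, each of the at most $\lambda$ round lengths takes $O(\lambda)$ operations at most once per $\lambda^2$ packets.

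By Lemma 2, with high probability every window of $k$ packets takes $O(k+\mu\lambda^{14})$ operations. Pass the packets through a buffer of size $O(\mu\lambda^{14})$, and perform a sufficiently large constant number of operations per arrival. With high probability the buffer never overflows. Empty it when the stream ends. □

## 5 Lower Bounds and Universality with Randomization

We now show that an outline contains all that a general algorithm can use. The *advantage* of an algorithm between two random inputs is the total variation distance between its output distributions.

### 5.1 Hiding One Category

**Lemma 4** *Let $R_1,\dots,R_c$ be nonnegative random variables such that the product of every subset has mean 1. Write $e(R)=\mathbf E(\sqrt R-1)^2$. There is a random variable $\Delta\ge0$ with*
$$\prod_aR_a\ge1+\sum_a(R_a-1)-\Delta,\qquad \mathbf E\Delta\le12\lceil\lg c\rceil\sum_ae(R_a).$$

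**Proof.** Pad with constants 1 so that $c$ is a power of two. For $a\ne b$,
$$e(R_aR_b)=2-2\,\mathbf E\sqrt{R_aR_b}=\mathbf E\big(\sqrt{R_a}-\sqrt{R_b}\big)^2 .$$
Any $c$ vectors satisfy $\sum_{a<b}\|v_a-v_b\|^2\le c\sum_a\|v_a\|^2$. Taking $v_a=\sqrt{R_a}-1$ gives $\sum_{a<b}e(R_aR_b)\le c\sum_ae(R_a)$.

A random perfect matching contains each pair with probability $1/(c-1)$. So for some matching, replacing the pairs by their products increases the sum of the $e$-values by at most a factor $c/(c-1)$. The hypothesis is preserved, and we repeat until one variable remains. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, the sum at each level is at most $4\sum_ae(R_a)$.

At each merge, $RR'-1=(R-1)+(R'-1)+(R-1)(R'-1)$. If the last term is negative, we may write $\sqrt R=1+y$ and $\sqrt{R'}=1-z$, with $y\ge0$ and $0\le z\le1$. Its absolute value is then
$$(2y+y^2)(2z-z^2)\le4yz+y^2\le3y^2+3z^2 .$$
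Let $\Delta$ be the sum of $3(\sqrt R-1)^2+3(\sqrt{R'}-1)^2$ over all merges. □

**Lemma 5** *Let $X$ be a uniform string of $w\le n$ cells over any $D$ names. Obtain $X'$ by writing one uniform name, the* needle, *into a uniform set of $c$ cells. A general algorithm of cost $S$ has advantage at most $\lambda^2Sc^2/(2w)$ between $X$ and $X'$.*

**Proof.** Assume $c\ge2$, since otherwise $X'$ is uniform. Fix the algorithm's random string. Halve the cells recursively, as evenly as possible. For each of the $c$ chosen cells, take the largest interval of this hierarchy that contains it and no other chosen cell. This gives disjoint intervals $I_1,\dots,I_c$. Moving the chosen cells within their intervals does not change the intervals. So, given the intervals, the chosen cells are independent and uniform in them.

An interval $I$ is taken only if its parent, of size at most $3|I|$, contains two chosen cells. This has probability at most $5|I|^2c^2/w^2$. Hence
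$$\mathbf E\sum_a1/|I_a|\le5c^2\lceil\lg w\rceil/w .\tag{3}$$

Fix the intervals and the contents of all cells outside them. The *transcript* $\tau$ lists the states at both ends of each $I_a$ in every pass. It determines the output. The inputs with transcript $\tau$ form a product $\prod_a\mathcal X_a(\tau)$, where $\mathcal X_a(\tau)$ is one of at most $2^{2S}$ sets of strings on $I_a$. Let $\rho_a(\tau)$ be its density among all such strings.

Draw $\tau$ from the uniform input, and independently draw a uniform name $x$. Let $R_a(\tau,x)$ be $D$ times the probability that a uniform cell of a uniform member of $\mathcal X_a(\tau)$ equals $x$. By Bayes' rule, writing $x$ into a uniform cell of $I_a$ multiplies the probability of $\mathcal X_a(\tau)$ by $R_a$. So the product of any subset of the $R_a$ is a likelihood ratio, and has mean 1. Moreover, $\mathbf E_xR_a=1$ for every $\tau$. By Lemma 4, the advantage is at most
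$$\mathbf E_\tau\Big(1-\mathbf E_x\prod_aR_a\Big)_+\le\mathbf E\Delta\le12\lceil\lg c\rceil\sum_ae(R_a).$$

Squared Hellinger distance is at most relative entropy. With concavity and subadditivity of entropy, this gives
$$\mathbf E_x(\sqrt{R_a}-1)^2\le\mathbf E_x[R_a\ln R_a]\le\frac{\ln(1/\rho_a(\tau))}{|I_a|}.$$
Each possible set occurs as $\mathcal X_a(\tau)$ with probability at most its density. Thus $\mathbf E[1/\rho_a]\le2^{2S}$, and Jensen's inequality gives $e(R_a)\le2S/|I_a|$. Now average using (3). □

### 5.2 Hiding Many Categories

Independent needles might coincide and create a frequency that is too large. The following process keeps them distinct. Its inputs are $w$, $D$, and positive integers $c_1,\dots,c_h$.

**Process PLANT**

1. Start with all cells empty. Let $H$ be a fixed set of $\lceil D/2\rceil$ names.
2. For $j=1,\dots,h$, make up to $\lambda$ attempts, stopping at the first success. In an attempt, choose $c_j$ empty cells uniformly and a uniform name $x$.

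   (a) If $x\notin H$, write $x$ in these cells and add $x$ to $H$. This is a success, and $x$ is the $j$th needle.

   (b) Otherwise, fill these cells with independent uniform names from $H$.
3. Fill the empty cells with independent uniform names.

The distribution of the result is invariant under permuting the cells. We call the cells filled in steps 2(b) and 3 *noise*. Given the past, a noise cell takes any particular name with probability at most $2/D$.

**Lemma 6** *Let $w\le n$, $h\le D/4$, and $\gamma=\lambda^3S\sum_jc_j^2/w\le1$. All $h$ needles are planted with probability at least $1-n(3/4)^\lambda$. A general algorithm of cost $S$ has advantage at most $\gamma$ between the result and a uniform string.*

**Proof.** Before any attempt we have $|H|\le3D/4$, so it succeeds with probability at least $1/4$. The attempts use at most $\lambda\sum_jc_j\le w/2$ cells.

Order the $\lambda h$ potential attempts. Compare the process that jumps to step 3 just before one of them with the process that jumps just after it. Condition on the common past. If this attempt is not made, the two processes agree.

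Otherwise, let $X$ and $X'$ be as in Lemma 5, on the empty cells, with $c=c_j$. Consider the random map that replaces each occurrence of a name in $H$ by an independent uniform name from $H$. It leaves $X$ uniform. It turns $X'$ into the result of one attempt followed by step 3. An algorithm can apply this map, consistently across passes, using its random string. By Lemma 5, the advantage in this comparison is at most $\lambda^2Sc_j^2/w$. Sum over the potential attempts. □

### 5.3 Simulation

We build random traffic from a profile $g$ of total at most $n$. A *scale* $u$ is either 1 or a power of two that is at least $\lambda$. For each scale with $k_u=\lfloor N_g(u)/\lambda\rfloor\ge1$, define a *cover* as follows. Different covers use disjoint sets of names.

- If $\alpha=2$ or $u=1$, the cover has $w_u=k_u$ cells over $n^5$ names, and each cell stands for $u$ consecutive packets. A needle for frequency $t$ takes $c=\lceil t/u\rceil$ cells.
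- Otherwise, the cover has $w_u=k_uu/16$ cells over $k_u$ names, and each cell is one packet. A needle for frequency $t$ takes $c=t$ cells.

A cover is *clean* if it has at most $k_u$ categories other than needles, each of frequency at most $u$, and every needle requested for frequency $t$ is present with frequency in $[t,t+u-1]$.

A uniform cover, or one produced under the hypotheses of Lemma 6, is clean with probability $1-O(n^{-3})$. In the first kind, a noise cell shares its name with another cell with total probability $O(w_u^2/n^5)$. In the second kind, the noise count of a name is dominated by a binomial variable of mean $u/8$, so it reaches $u$ with probability at most $2^{-\lambda}$.

In clean covers, the number of categories other than needles with frequency at least $t$ is at most
$$\sum_{u\ge t}k_u\le\theta N_g(t).\tag{4}$$

We next assign a scale to each integer $t\ge1$ with $\pi_g(t)\le1/\lambda$. Let $j$ attain $W_g(t)$, and put $v=\min(g_j,t)$. If $v\ge2\lambda^2$, let $u$ be the largest power of two not exceeding $v/\lambda$. Otherwise let $u=1$. In both cases,
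$$v/(2\lambda^2)\le u\le v,\qquad u-1\le\theta t .$$
Also $N_g(u)\ge j\ge1/\pi_g(t)\ge\lambda$, so $k_u\ge j/(2\lambda)$. Hence $k_uu^\alpha\ge W_g(t)/(8\lambda^5)$, and a needle for frequency $t$ satisfies
$$\frac{c^2}{w_u}\le\frac{16t^2}{k_uu^\alpha}\le\lambda^6\pi_g(t).\tag{5}$$

Now let $\mu=S\lambda^{11}$. The *synthetic stream* $\mathcal D(g)$ has a separate category with $g_i$ packets for each rank $i$ that is $(\mu/2)$-visible in $g$. It also has every cover, filled uniformly. These packets and cells are shuffled uniformly. The distribution $\mathcal D(g)$ can be sampled without knowing $f$.

**Lemma 7** *Let $g$ be a $\mu$-outline of $f$, where $\mu=S\lambda^{11}$. There is a random stream $\mathcal D'$, of the same length as $\mathcal D(g)$, whose profile is close in rank to $f$ with high probability. If $\alpha=1$, its order is uniform given its multiset of packets. Every general algorithm of cost $S$ has advantage at most $1/\lambda$ between $\mathcal D(g)$ and $\mathcal D'$.*

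**Proof.** We first compare $\pi_g$ with $\pi_f$. Let $j$ attain $W_f(t)$. Then $W_f(f_j)\le jf_j^\alpha$. This follows from the monotonicity of $W_f$ if $f_j\le t$, and from that of $W_f(t)/t^\alpha$ otherwise. So $j$ is 1-visible. The outline property now gives $W_g(t)\ge W_f(t)/(1+\varepsilon)^3$, and hence
$$\pi_g\le2\pi_f .\tag{6}$$

Define $f'_i=g_i$ if $i$ is $\mu$-visible in $f$, and $f'_i=f_i$ otherwise. Then $g_i\le f'_i\le f_i$. We claim that
$$N_{f'}\big(t/(1+\varepsilon)\big)\ge N_f(t)/(1+\varepsilon).\tag{7}$$
Let $i$ be the last $\mu$-visible rank that is at most $N_f(t)$, or zero if there is none. The ranks from $i+1$ to $N_f(t)$ keep their frequencies. The first $\lceil i/(1+\varepsilon)\rceil$ ranks have $g$-value at least $t/(1+\varepsilon)$. This proves (7).

By (6) and $g_i\le f_i$, every rank included in $\mathcal D(g)$ is $\mu$-visible in $f$. It therefore appears with frequency $f'_i$. Every other rank with $f'_i>0$ satisfies
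$$\pi_g(f'_i)<2/(\mu i).$$
If $i$ is $\mu$-visible in $f$, this holds because $i$ was not included. Otherwise it follows from (6).

For each of these other ranks, request a needle for frequency $f'_i$ in the cover of its assigned scale. Obtain $\mathcal D'$ by filling the covers with PLANT instead of uniformly. By (5), the values $\gamma$ of Lemma 6 sum over all covers to at most
$$\lambda^9S\sum_{i\le n}\frac2{\mu i}\le\frac1\lambda .$$
The condition $h\le D/4$ is clear for covers of the first kind. For the second kind it follows from $hu\le\sum_jc_j\le w_u=Du/16$.

Replace the covers one at a time. The rest of the stream and the interleaving can be placed in the algorithm's random string, and the order of cells within a cover does not affect its distribution. So Lemma 6 bounds the total advantage by $1/\lambda$. When $\alpha=1$, every cell is one packet, so the order is uniform.

Finally, suppose that all covers are clean, and let $f''$ be the profile of $\mathcal D'$. It arises from $f'$ by increasing some entries by at most a factor $1+\theta$ and adding the categories counted in (4). So (7) holds for $f''$, and $N_{f''}((1+\varepsilon)t)\le(1+\theta)N_f(t)$. □

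**Theorem 4** *Fix the oblivious or the stochastic model. Suppose that a general algorithm $A$ of cost at most $S$ solves a problem with probability at least $1-\delta$ on every input whose profile is close in rank to $f$. On an input with profile $f$, run OUTLINE with $\mu=S\lambda^{11}$, which takes $O(S\lambda^{28})$ counters. Afterwards, run $A$ on a sample of $\mathcal D(g)$. With probability at least $1-\delta-\varepsilon$, the answer is acceptable for some profile close in rank to $f$.*

**Proof.** By Theorems 2 and 3, $g$ is a $\mu$-outline with high probability. Fix such a $g$. On $\mathcal D'$, the answer of $A$ has the required property with probability at least $1-\delta-O(n^{-2})$. By Lemma 7, replacing $\mathcal D'$ by $\mathcal D(g)$ changes this probability by at most $1/\lambda$. □

### 5.4 Naming Frequent Categories

The problem in [12] asks for names, which are not determined by the profile. The same run of OUTLINE is nearly optimal here too.

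**Theorem 5** *Fix the oblivious or the stochastic model, and positive integers $k$ and $t$. Let $A$ be a general algorithm of cost at most $S$ that uses $s$ bits and outputs at most $s$ names. Consider the inputs whose profiles are close in rank to $f$ and at least $f$ in every rank. Suppose that on each of them, with probability at least $1/2$, the output includes $k$ categories of frequency at least $t$.*

*Then on an input with profile $f$, with high probability, the first $k$ categories listed by OUTLINE with $\mu=S\lambda^{11}$ have frequency at least $t/(1+\varepsilon)$.*

**Proof.** We have $k\le S\le\mu$. By Theorem 2(b), it suffices to show that $Q=\sum_{f_x\ge t}q_x$ is at least $k$. Suppose that $Q<k$.

Let $Y$ be the set of categories with $f_x\ge t$ and $q_x<1$. Put $k_0=N_f(t)-|Y|$ and $E=\sum_{x\in Y}q_x$, so that $E<k-k_0$. The set $Y$ is nonempty, because the hypothesis gives $N_f(t)\ge k$.

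Let $y$ be the most frequent member of $Y$, let $j$ attain $W_f(f_y)$, and put $v=\min(f_j,f_y)$. Then $j\ge1/\pi_f(f_y)>\mu$ and $\pi_f(v)\ge1/j$. If $v\ge t$, each of the top $j$ categories would contribute at least $\mu/j$ to $Q$, giving $Q\ge\mu$. So $v<t$. It follows that $j$ attains $W_f(f_x)$ for every $x\in Y$. Taking $g=f$ in Section 5.3, we can therefore assign all these frequencies the same scale $u<t$.

Let this cover have $w$ cells and $D$ names, and let the needle for $x$ take $c_x$ cells. By (5),
$$\sum_{x\in Y}c_x^2/w\le\lambda^6E/\mu\le\lambda^{-5}.$$
In particular, $w\ge\lambda^5$ and $|Y|\le D/\lambda^5$.

Give the members of $Y$ distinct uniform names from the cover, and disjoint uniform sets of cells. Fill its other cells uniformly. Keep the categories outside $Y$ unchanged, with separate names, and shuffle. With high probability the cover is clean. Then the profile satisfies the hypothesis, and the only categories of frequency at least $t$ are the needles and $k_0$ others.

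Fix $x\in Y$. Condition on the names of the other needles, and on all cells containing those names. By Lemma 2, at least $w/2$ cells remain, except with probability $O(n^{-3})$. The remaining cells are distributed as $X'$ in Lemma 5, over the remaining names.

Consider the following test. Run $A$, and use one more pass to check whether some output name occupies at least $c_x$ of the remaining cells. This test has cost at most $\lambda S$, and it accepts whenever $A$ names $x$. On the uniform string $X$ it accepts with probability $O(n^{-3})$, because $c_x\ge2$ in a cover of the first kind and $c_x\ge u$ in one of the second kind. By Lemma 5 and (5),
$$\Pr\{A\text{ names }x\}\le\lambda^3Sc_x^2/w+O(n^{-3})\le q_x/\lambda^2+O(n^{-3}).$$

So the expected number of needles named is at most $E/\lambda^2+O(n^{-2})\le(k-k_0)/4$. But $A$ must name at least $k-k_0$ needles with probability $1/2-O(n^{-2})$. This contradicts Markov's inequality. □

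For example, suppose that on every input $A$ finds $k$ categories whose frequencies are at least $1/\beta$ times the $k$th largest, with probability at least $1/2$. Taking $t=\lceil f_k/\beta\rceil$ shows that OUTLINE does the same with factor $(1+\varepsilon)\beta$.

### 5.5 Consequences

For monotone statistics, there is no need to sample the synthetic stream.

**Corollary 1** *Fix the oblivious or the stochastic model. Let $G\ge0$ be nondecreasing in the profile, and suppose that it changes by at most a factor $\rho$ between profiles close in rank. Suppose that a general algorithm of cost at most $S$ returns a value in $[G,\beta G]$ with probability $2/3$ on every input of length at most $2n$. Then every $S\lambda^{11}$-outline $g$ of $f$ satisfies*
$$G(g)\le G(f)\le\beta\rho^2G(g).$$

**Proof.** The first inequality follows from monotonicity. By (4), with high probability the profile of $\mathcal D(g)$ is dominated by a profile close in rank to $g$. So on $\mathcal D(g)$ the output is at most $\beta\rho G(g)$ with probability $2/3-O(n^{-2})$. On $\mathcal D'$ it is at least $G(f)/\rho$ with probability $2/3-O(n^{-2})$. By Lemma 7, some value satisfies both bounds. □

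For a symmetric norm, let $\varphi(k)$ be the norm of a vector of $k$ ones, and put
$$\kappa=\max_{h\le k\le n}\frac{k\,\varphi(h)^2}{h\,\varphi(k)^2}.$$

**Corollary 2** *Against an oblivious adversary, $O(\kappa\lambda^{19})$ counters suffice to compute a value in $[(1-3\varepsilon)\|f\|,\|f\|]$ with high probability. Even in the stochastic model, a general algorithm that returns a value in $[\|f\|,2\|f\|]$ with probability $2/3$ on all inputs of length at most $n$ has cost at least $\kappa/\lambda^4$.*

**Proof.** Run OUTLINE with $\alpha=2$ and $\mu=\lceil\kappa\rceil\lambda^2$, and return $\|g\|$. Suppose that $f_i>0$ and $i$ is not $\mu$-visible. Then $\mu if_i^2<jf_j^2$ for some $j>i$, so
$$f_i\varphi(i)\le f_j\varphi(j)/\lambda\le\|f\|/\lambda .$$
Apply this to the first invisible rank of each range $[2^a,2^{a+1})$. It shows that the invisible entries have total norm at most $(1+\lg n)\|f\|/\lambda\le\theta\|f\|$. The argument for (7) applies to any outline, so the sequence $f'$ defined there is close in rank to $f$. Hence
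$$\|f\|/(1+\varepsilon)^2\le\|f'\|\le\|g\|+\theta\|f\| .$$

For the lower bound, let $h$ and $k$ attain $\kappa$, and suppose that the cost is $S<\kappa/\lambda^4$. Apply Lemma 6 with $w=k$, $D=n^5$, and $h$ needles of $\lceil3\varphi(k)/\varphi(h)\rceil$ cells each. Then $\gamma\le16/\lambda$. With high probability the uniform string has norm $\varphi(k)$, while the planted string has norm at least $3\varphi(k)$. The algorithm would distinguish them, a contradiction. □

## 6 Conclusion

In each traffic model of [12], one counter algorithm matches every general algorithm on symmetric problems, up to a perturbation of the profile and a factor $\mathrm{poly}(\varepsilon^{-1}\log n)$ in space.

The main question left open is whether Theorem 1 holds with closeness in rank. Its present form does not control the number of distinct categories within a constant factor. We have also charged all storage at the same rate, whereas [12] allows a larger external store that is read only at the end, and we have not determined what can be learned with two separate budgets. Finally, a practical version of OUTLINE would need much smaller powers of $\lambda$.

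## References

[1] N. Alon, Y. Matias and M. Szegedy. "The space complexity of approximating the frequency moments", *J. Computer and System Sciences*, 58, 1999.

[2] A. Andoni, A. McGregor, K. Onak and R. Panigrahy. "Better bounds for frequency moments in random-order streams", arXiv:0808.2222, 2008.

[3] R. Bhatia. *Matrix Analysis*, Springer, 1997.

[4] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer and L. Yang. "Streaming symmetric norms via measure concentration", *Proc. STOC*, 2017.

[5] M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff and J. Zhang. "A new information complexity measure for multi-pass streaming with applications", *Proc. STOC*, 2024.

[6] M. Braverman and A. Moitra. "An information complexity approach to extended formulations", *Proc. STOC*, 2013.

[7] V. Braverman, S. Chestnut, N. Ivkin, J. Nelson, Z. Wang and D. Woodruff. "BPTree: an $\ell_2$ heavy hitters algorithm using constant memory", *Proc. PODS*, 2017.

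[8] V. Braverman and R. Ostrovsky. "Zero-one frequency laws", *Proc. STOC*, 2010.

[9] A. Chakrabarti and S. Kale. "Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics", *Proc. FOCS*, 2016.

[10] S. Chakraborty, N. V. Vinodchandran and K. Meel. "Distinct elements in streams: an algorithm for the (text) book", *Proc. ESA*, 2022.

[11] M. Charikar, K. Chen and M. Farach-Colton. "Finding frequent items in data streams", *Proc. ICALP*, 2002.

[12] E. D. Demaine, A. López-Ortiz and J. I. Munro. "Frequency estimation of Internet packet streams with limited space", *Proc. ESA*, 2002.

[13] C. Estan and G. Varghese. "New directions in traffic measurement and accounting", *Proc. SIGCOMM*, 2002.

[14] M. Göös, T. Pitassi and T. Watson. "Query-to-communication lifting for BPP", *Proc. FOCS*, 2017.

[15] W. Hoeffding. "Probability inequalities for sums of bounded random variables", *J. American Statistical Association*, 58, 1963.

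[16] P. Indyk and D. Woodruff. "Optimal approximations of the frequency moments of data streams", *Proc. STOC*, 2005.

[17] R. Jayaram, D. Woodruff and S. Zhou. "Streaming algorithms with few state changes", arXiv:2406.06821, 2024.

[18] T. S. Jayram. "Hellinger strikes back: a note on the multi-party information complexity of AND", *Proc. RANDOM*, 2009.

[19] A. Kamath, E. Price and D. Woodruff. "A simple proof of a new set disjointness with applications to data streams", *Proc. CCC*, 2021.

[20] Y. Li, H. Nguyen and D. Woodruff. "Turnstile streaming algorithms might as well be linear sketches", *Proc. STOC*, 2014.

[21] S. Lovett and J. Zhang. "Streaming lower bounds and asymmetric set-disjointness", *Proc. FOCS*, 2023.

[22] K. Marton. "A simple proof of the blowing-up lemma", *IEEE Trans. Information Theory*, 32, 1986.

[23] J. Misra and D. Gries. "Finding repeated elements", *Science of Computer Programming*, 2, 1982.

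[24] S. Velusamy and H. Yu. "Optimally detecting uniformly-distributed $\ell_2$ heavy hitters in data streams", arXiv:2509.07286, 2025.
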